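# Optimal PAC-Bayes Bounds for Recalibration by Posterior Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes analysis controls the calibration error of one recalibration map drawn from a posterior, with total bias $O(n^{-1/3}+\sqrt{\mathrm{KL}/n})$. The deployed predictor, however, is usually an average of $J$ draws or the posterior mean. We determine how far the guarantee extends to these predictors. For a posterior mean with an $L$-Lipschitz calibration curve and separated top classes, the optimal error is of order $(L^2\,\mathrm{KL}/n)^{1/4}$. Our lower bound holds for every estimator, and we also obtain the optimal dependence on $J$ and on the diversity of the ensemble. When near ties between classes are allowed, the term $\sqrt{J\,\mathrm{KL}/n}$ cannot be improved for any $J$, so the top-label calibration error of the posterior mean admits no vanishing bound. The matching upper bounds use soft bins and a PAC-Bayes contraction inequality that depends on the posterior variance.

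## 1 Introduction

A classifier is *calibrated* when its reported probabilities agree with the frequencies of the labels. In multiclass problems, the usual measure of disagreement is the *top-label calibration error* (TCE), and its usual estimator is the binned *expected calibration error* (ECE). A poorly calibrated model is repaired by fitting a *recalibration* map on a small dataset. It is then desirable to certify the result on the same data.

Fujisawa and Futami (2025) gave such a certificate. If the map is drawn from a posterior $\rho$ and has an $L$-Lipschitz calibration curve, the ECE with $B$ bins estimates its TCE with error of order

$$
\frac{1+L}{B}+\sqrt{\frac{B+\mathrm{KL}(\rho\|\pi)}{n}}. \tag{1}
$$

With bounded KL divergence, reusing the data therefore gives the same order $n^{-1/3}$ as computing the ECE on a fresh test set. They use this bound to design a recalibration algorithm.

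That algorithm does not return a draw from $\rho$. It returns the mean of $J$ draws, with $J=100$ and $n=1000$ in the experiments. For a convex loss, Jensen's inequality would transfer an upper certificate to the mean, but the TCE is neither convex nor continuous in the predictor. Applying Eq. (1) to the product posterior is valid, but it multiplies the KL term by $J$ and says nothing as $J\to\infty$.

Our main contribution is to determine how much of this loss is unavoidable. For fixed $L\ge2$ and a KL budget $\kappa\in[1,n]$, the optimal errors have the following orders.

| Predictor | Top two classes separated | Near ties allowed (at least 3 classes) |
|---|---|---|
| Mean of $J$ draws, $J\kappa\ge n^{1/3}$ | $\min\{\sqrt{J\kappa/n},\,(\kappa/n)^{1/4}\}$ | $\min\{\sqrt{J\kappa/n},\,1\}$ |
| Posterior mean | $(\kappa/n)^{1/4}$ | $1$ |

For the posterior mean, a single nat of KL divergence thus makes data reuse polynomially worse than a test set. The lower bounds hold even when the estimator knows the input distribution and *every* predictor in the model has a Lipschitz calibration curve. On the positive side, we show that with soft bins and no near ties, the factor $J$ can be replaced by $\min\{J,1+B^2D\}$, where $D$ is the posterior variance of the predictions. The resulting dependence on $D$ is also optimal.

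## 2 Preliminaries

This section fixes the notation (Section 2.1), the calibration metrics (Section 2.2), and the averaged predictors (Section 2.3).

### 2.1 Notations and Problem Setting

We condition on the trained base model and write $X$ for its output, which is the input of the recalibration map. The label is $Y\in[K]=\{1,\dots,K\}$, with one-hot vector $\mathbf e_Y$ in the simplex $\Delta^K$. We allow $X$ to lie in any standard Borel space. Such a space embeds measurably in $\Delta^K$, so all our examples can be realized as recalibration problems.

The dataset $S$ consists of $n$ i.i.d. pairs from $P$, with empirical distribution $P_n$. We write $Pf$ and $P_nf$ for expectations. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.2 Calibration Metrics

For a predictor $\eta$ with values in $\Delta^K$, let $\hat Y$ be the first maximizer of $\eta(X)_k$ and let $\hat p=\eta(X)_{\hat Y}$. We consider

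$$
\mathrm{TCE}(\eta)=\mathbb E\,|P(Y=\hat Y\mid \hat p)-\hat p|,\qquad
\mathrm{CE}_d(\eta)=\mathbb E\,\big\|\mathbb E[(\mathbf e_Y)_{1:d}\mid \eta(X)_{1:d}]-\eta(X)_{1:d}\big\|_1 .
$$

The second metric checks $d$ fixed classes, and $\mathrm{CE}_1$ is the binary calibration error. In both cases we call the conditional expectation the *calibration curve*. We write $\mathrm{gap}(p)$ for the difference between the two largest coordinates of $p\in\Delta^K$.

### 2.3 Recalibration by Posterior Averaging

A model has the form $\eta_v(x)=\Gamma(x,h_v(x))$. Here $h_v(x)$ is a finite-dimensional vector, and $\Gamma(x,\cdot)$ maps into $\Delta^K$ and is 1-Lipschitz in the Euclidean norm. For independent $V_1,\dots,V_J\sim\rho$, define

$$
\bar h_J=\frac1J\sum_{j=1}^Jh_{V_j},\qquad \bar h_\infty=\mathbb E_\rho h_V,\qquad \bar\eta_J(x)=\Gamma(x,\bar h_J(x)).
$$

Taking $h_v=\eta_v$, with $\Gamma$ the projection onto $\Delta^K$, gives the average of predicted probabilities for an arbitrary model. Taking $\Gamma$ to be the softmax gives the average of latent functions in Gaussian process recalibration (Wenger et al., 2020).

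We use $\mathbb E_\rho$ for the expectation over all the draws and set $T_P(\rho)=\mathbb E_\rho\mathrm{TCE}(\bar\eta_J)$. The **diversity** of $\rho$ is

$$
D(\rho)=\tfrac12(P+P_n)\,\mathbb E_\rho\|h_V(X)-\bar h_\infty(X)\|_2^2 .
$$

It does not involve the labels. When probabilities are averaged, $D(\rho)\le1$, and the variance in its definition is exactly the Brier score gained by averaging (Krogh and Vedelsby, 1995). The prior $\pi$ is independent of $S$. A posterior is *within budget* if $\mathrm{KL}(\rho\|\pi)\le\kappa$ and $D(\rho)\le D$.

**Assumption 1.** Every averaged predictor of the model has an $L$-Lipschitz calibration curve for the metric under study. For $\mathrm{CE}_d$, distances are measured in $\ell_1$.

A model is *separated* if every averaged predictor has gap at least $1/5$ at every input.

## 3 Lower Bounds for Averaged Predictors

In this section, $h_v=\eta_v$ is affine in $v$ on a convex parameter set, so averaging parameters and averaging probabilities coincide. We verify the Lipschitz condition for every $v$ in that set, which gives Assumption 2 of Fujisawa and Futami (2025).

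### 3.1 Hidden Miscalibration

**Definition 1.** Given $n,J,L$ and a budget, a model and prior *hide miscalibration $r$* if there are jointly distributed $(P^0,P^1,S^0,S^1,\rho)$ with the following properties.

1. Both $P^0$ and $P^1$ have one fixed input marginal, $S^a\mid P^a\sim(P^a)^n$ for $a=0,1$, and $\rho$ is within budget.
2. With probability at least $0.9$, we have $S^0=S^1$, both distributions satisfy Assumption 1, and
$$T_{P^0}(\rho)\le r/10,\qquad T_{P^1}(\rho)\ge r .$$

**Lemma 1.** *Suppose that miscalibration $r$ is hidden. Let $\hat T(S,\rho)$ be any statistic, possibly depending on the model, the prior and the input marginal. There is a $P$ satisfying Assumption 1 under which, with probability at least $0.45$, some $\rho$ within budget has $|\hat T(S,\rho)-T_P(\rho)|\ge0.45r$.*

*Proof.* On the event in Definition 1, $\hat T$ takes the same value on both samples, so it errs by at least $0.45r$ for one of them. Hence, for some fixed $a$, the probability that $P^a$ satisfies Assumption 1 and this error occurs is at least $0.45$. Condition on $P^a$. ∎

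By Jensen's inequality, the same bound applies to the posterior-averaged absolute error of an estimator that also sees $V_1,\dots,V_J$. This is the quantity controlled in Eq. (1).

Definition 1 also constrains one-sided bounds. An upper certificate that is valid with probability $0.9$ for all posteriors within budget must, with probability at least $0.8$ under the coupling, report at least $r$ while $T_{P^0}(\rho)\le r/10$.

### 3.2 The Fourth-Root Lower Bound

Define

$$
R=\min\left\{1,\ \sqrt{\frac{J\kappa}{n}},\ \sqrt{\frac{\kappa}{n}}+\Big(\frac{L^2D\kappa}{n}\Big)^{1/4}\right\}. \tag{2}
$$

**Theorem 1.** *For all $K\ge2$, $L\ge2$, $1\le\kappa\le n$, $D\in[0,1]$ and $J\in\mathbb N\cup\{\infty\}$, there are a separated model and a finitely supported prior that hide miscalibration $r\ge cR$. The same holds with any $\mathrm{CE}_d$ in place of the TCE.*

The proof is in Appendix B.2. The exponent has a simple interpretation. The budget lets the posterior mean move each of about $n$ scores by $\sqrt{D\kappa/n}$ in a direction that depends on its label. An $L$-Lipschitz calibration defect of height $r$ can change sign on intervals of length $r/L$, and moves of size $r^2/L$ erase it. Equating the two sizes gives the fourth root.

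**Discussion about the posterior:** In the main construction, $\rho$ is a function of $P^0$ alone, so under $P^0$ it is a fixed ensemble that is nearly calibrated. Under $P^1$, it is the output of a randomized learning algorithm that sees only the sample. The pair $(S,\rho)$ has exactly the same law in the two cases.

### 3.3 Near Ties in the Top Label

Without separation, an arbitrarily small move can change the predicted class. The cost of averaging then continues to grow with $J$.

**Theorem 2.** *For all $K\ge3$, $L\ge2$, $0<\kappa\le n$, $D>0$ and $J\in\mathbb N\cup\{\infty\}$, there are a model and a finitely supported prior that hide miscalibration*

$$r\ge c\min\{1,\sqrt{J\kappa/n}\}.$$

The proof is in Appendix B.3. Eq. (1), applied to $\pi^J$ and $\rho^J$, gives the upper bound $O((L/n)^{1/3}+\sqrt{J\kappa/n})$, so its factor $J$ is optimal. For $J=\infty$, the error stays above an absolute constant however small the positive budgets $\kappa$ and $D$ are.

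## 4 PAC-Bayes Bounds under Averaging

We now show that Theorem 1 is sharp. The proofs for this section are in Appendix C.

### 4.1 A Contraction Inequality with the Posterior Variance

**Theorem 3.** *Let $\mathcal G$ be a finite family of functions $\ell(x,y,h)\in[-1,1]$ that are $\Lambda$-Lipschitz in $h$. Set*

$$\mathrm{gen}(\rho)=\mathbb E_\rho\max_{\ell\in\mathcal G}(P-P_n)\ell(X,Y,\bar h_J(X)).$$

*Fix $\lambda>0$, $\varepsilon\in(0,1)$ and a finite $m$ with $0<m\le J$. With probability at least $1-\varepsilon$, every $\rho$ with finite KL divergence and diversity satisfies*

$$
\mathrm{gen}(\rho)\le\frac{(m+1)\mathrm{KL}(\rho\|\pi)+\log(|\mathcal G|/\varepsilon)}{\lambda}+\frac{4\lambda}{n}\Big(1+\frac{2\Lambda^2D(\rho)}{m}\Big). \tag{3}
$$

*Moreover, for a fixed budget, with probability at least $1-\varepsilon$ every $\rho$ within budget satisfies*

$$
\mathrm{gen}(\rho)\le10\sqrt{\frac{\min\{J,1+\Lambda^2D\}\,\kappa+\log(|\mathcal G|/\varepsilon)}{n}}. \tag{4}
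$$

The theorem requires no boundedness or moment condition on $h_V$ under the prior.

### 4.2 Total Bias with Soft Bins

Bin indicators are not Lipschitz, so we replace them with the tents $\tau_b(t)=(1-|Bt-b|)_+$, $b=0,\dots,B$, which sum to one on $[0,1]$. Define

$$
\mathrm{SECE}(\eta,S)=\sum_{b=0}^B\big|P_n[(\mathbb 1_{Y=\hat Y}-\hat p)\tau_b(\hat p)]\big|,\qquad
\mathrm{Tie}(\eta,S)=P_n\big(\mathrm{gap}(\eta(X))<2/B\big).
$$

With $\tau_{\mathbf b}(p)=\prod_{l\le d}\tau_{b_l}(p_l)$, define also

$$\mathrm{SECE}_d(\eta,S)=\sum_{\mathbf b}\big\|P_n[(\mathbf e_Y-\eta(X))_{1:d}\,\tau_{\mathbf b}(\eta(X))]\big\|_1 .$$

**Theorem 4.** *Under Assumption 1, let $J_B=\min\{J,1+B^2D\}$. Each of the following holds with probability at least $1-\varepsilon$ for all $\rho$ within budget, where $C_d$ depends only on $d$:*

$$
\mathbb E_\rho|\mathrm{TCE}(\bar\eta_J)-\mathrm{SECE}(\bar\eta_J,S)|\le\frac{2(1+L)}B+C\sqrt{\frac{B+J_B\kappa+\log\frac1\varepsilon}{n}}+2\,\mathbb E_\rho\mathrm{Tie}(\bar\eta_J,S),
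$$

$$
\mathbb E_\rho|\mathrm{CE}_d(\bar\eta_J)-\mathrm{SECE}_d(\bar\eta_J,S)|\le\frac{2d(1+L)}B+C_d\sqrt{\frac{B^d+J_B\kappa+\log\frac1\varepsilon}{n}}.
$$

The tie term is computed from the sample. Theorem 2 shows that it cannot be dropped.

**Corollary 1.** *Take parameters as in Theorem 1, and set $r=R+(L/n)^{1/3}$ and $B=\lceil10L/r\rceil$. For every separated model satisfying Assumption 1, with probability at least $1-\varepsilon$, all $\rho$ within budget satisfy*

$$
\mathbb E_\rho|\mathrm{TCE}(\bar\eta_J)-\mathrm{SECE}(\bar\eta_J,S)|\le C\Big(R+(L/n)^{1/3}+\sqrt{\log(1/\varepsilon)/n}\Big).
$$

*Hence, at confidence $0.9$, the optimal error over separated models and priors is of order $R$ whenever $R\ge(L/n)^{1/3}$. For the posterior mean of probabilities with only a KL budget, it is of order $\min\{1,(L^2\kappa/n)^{1/4}\}$ for all $L\ge2$ and $1\le\kappa\le n$.*

For fixed $L$, Eq. (2) identifies when averaging is free. The order $n^{-1/3}+\sqrt{\kappa/n}$ remains attainable for all separated models if and only if

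$$
J\lesssim 1+n^{1/3}/\kappa\qquad\text{or}\qquad D\lesssim n^{-1/3}/\kappa+\kappa/n .
$$

For a diverse posterior mean, the corollary uses about $(n/\kappa)^{1/4}$ bins rather than $n^{1/3}$.

For $\mathrm{CE}_d$, the same calculation needs no separation and replaces $(L/n)^{1/3}$ by $(L^d/n)^{1/(d+2)}$. This reverses the comparison between metrics that holds for one draw. For the posterior mean, the all-class error $\mathrm{CE}_K$ can still be estimated at a polynomial rate under its Lipschitz assumption, whereas the TCE cannot be estimated under its own.

**Comparison with existing work:** For binary classification and $J=\infty$, a fourth-root upper certificate without the factor $D$ can be assembled from known tools. One combines uniform convergence of the smooth calibration error (Futami and Nitanda, 2025) with the Rademacher complexity of a KL ball (Meir and Zhang, 2003; Kakade et al., 2008). We claim no novelty for that special case. Theorem 4 adds finite ensembles, multiclass metrics and the factor $D$, and Theorem 1 shows that the fourth root is necessary.

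## 5 Related Work

Futami and Fujisawa (2024) and Fujisawa and Futami (2025) bound the bias of the ECE for a data-dependent draw. For a fixed predictor evaluated on independent data, Lee et al. (2023) obtain minimax testing rates and Ciosek et al. (2025) give upper certificates. Lower bounds for a fixed predictor with a Lipschitz curve cannot exceed the order $n^{-1/3}$, so they do not imply Theorem 1. We share with Lee et al. the classical device of oscillating perturbations.

Averaging calibrated forecasts can destroy calibration at the population level (Ranjan and Gneiting, 2010; Wu and Gales, 2021). Our results concern whether the calibration of the average can be assessed from the data used to fit it.

Majority votes need margins to generalize (Schapire et al., 1998), and lower bounds for them use random sign classifiers and unseen inputs (Grønlund et al., 2019). Our constructions borrow these ingredients, and Theorem 2 is a calibration counterpart of that phenomenon. Theorem 1 needs a different mechanism, because its predicted class never changes.

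Koltchinskii and Panchenko (2005) introduced the variance of a convex combination as a complexity measure in margin bounds for VC-type classes. Lemire Paquin et al. (2026) derandomize PAC-Bayes bounds at the posterior mean using smoothness. Our proof of Theorem 3 combines the interpolation of Chatterjee (2005) with a quadratic offset in the spirit of Liang et al. (2015). Tent weights and soft bins appear in Kakade and Foster (2008) and Karandikar et al. (2021).

## 6 An Example with the PAC-Bayes Objective

The failure in Theorem 2 also occurs for the exact minimizer, over all posteriors, of the objective of Fujisawa and Futami (2025) with regularization weight one:

$$
\mathbb E_\rho P_n\|\mathbf e_Y-\eta_V(X)\|_2^2+\mathrm{KL}(\rho\|\pi)/n .
$$

Let $X$ be uniform on $[n^3]$, and let $Y$ be independent of $X$ with law $(\frac14,\frac14,\frac12)$. Put $s=1/(2\sqrt n)$ and $\eta_v(x)=(\frac12+sv_x,\frac12-sv_x,0)$ for $v\in[-1,1]^{n^3}$. Let $\pi$ be uniform on the vertices of this cube. Every calibration curve equals $1/4$ and every confidence is at least $1/2$. Thus $L=0$, and $\mathrm{TCE}(\eta_v)\ge1/4$ for all $v$.

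With probability at least $1-1/n$, the sampled inputs are distinct. At a vertex, the Brier loss equals a constant plus $-2sv_x$, $2sv_x$ or $0$ for the three labels. The minimizer is therefore a product measure. Its coordinates have mean $\tanh(2s)$ at sampled inputs with label 1, mean $-\tanh(2s)$ at those with label 2, and mean zero elsewhere. In particular, $\mathrm{KL}(\rho\|\pi)\le n\tanh^2(2s)\le1$.

The posterior mean is correct exactly on the sample points with $Y\in\{1,2\}$, and its confidences lie in $[\frac12,\frac12+\frac1{2n}]$. For odd $B\le n$, they all fall in one uniform-width bin. Its ordinary ECE on $S$ is therefore $O_P(n^{-1/2})$, although its TCE is at least $1/4$. Eq. (1) holds for a draw from this posterior but fails for its mean.

## 7 Conclusion and Limitations

We determined the cost of posterior averaging in PAC-Bayes bounds for calibration error. For separated models it is the quantity $R$ in Eq. (2), and with near ties the full factor $J$ is necessary.

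Our bounds match only when this cost is at least $(L/n)^{1/3}$, and we make no claim that this last term is optimal. The lower bounds are worst-case over models and priors. They use discrete priors and rich recalibration maps, so a particular Gaussian process or a monotone family may admit better rates. They also concern reuse of the data: an independent test set restores the order $n^{-1/3}$. We have not optimized the constants.

## Appendix A. Additional Preliminaries

We use four standard facts. See Boucheron et al. (2013) for the first three and Meir and Zhang (2003) for the last.

- **Change of measure.** If $f$ is bounded above, then $\mathbb E_\rho f\le\mathrm{KL}(\rho\|\pi)+\log\mathbb E_\pi e^f$.
- **Bounded differences.** If changing one of $M$ independent arguments changes $f$ by at most $a$, then $\log\mathbb Ee^{t(f-\mathbb Ef)}\le t^2Ma^2/8$. Hence the expected maximum of $A$ such functions exceeds their largest mean by at most $a\sqrt{M\log(A)/2}$.
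- **Gaussian concentration.** If $g\sim N(0,\varsigma^2I)$ and $F$ is $a$-Lipschitz, then $\log\mathbb Ee^{F(g)}\le\mathbb EF(g)+\varsigma^2a^2/2$.
- **Contraction.** For independent uniform signs $\sigma_i$, $a$-Lipschitz functions $\phi_i$ and a bounded set $\mathcal A$,
$$\mathbb E\sup_{x\in\mathcal A}\sum_i\sigma_i\phi_i(x_i)\le a\,\mathbb E\sup_{x\in\mathcal A}\sum_i\sigma_ix_i .$$

The next two lemmas are also standard. We include proofs of the forms that we need.

**Lemma 2.** *Let $\sigma$ be a uniform sign vector that is independent of a list of $A$ vectors. If $\hat x$ is selected from the list in any way, then $\mathbb E|\langle\sigma,\hat x\rangle|\le\sqrt{2\log(2A)\,\mathbb E\|\hat x\|_2^2}$.*

*Proof.* Summing over the list and both signs gives $\mathbb E\exp(t|\langle\sigma,\hat x\rangle|-t^2\|\hat x\|_2^2/2)\le2A$. Apply Jensen's inequality and optimize $t>0$. ∎

**Lemma 3** (interpolation as in Chatterjee, 2005). *Let $\mu$ be a nonzero finite measure. Let $U_v$ and $U'_v$ be linear forms in finite-dimensional centered Gaussian vectors, with bounded measurable coefficients. If $\mathbb E(U_v-U_w)^2\le\mathbb E(U'_v-U'_w)^2$ for all $v,w$, then*

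$$\mathbb E\log\int e^{U_v}d\mu\le\mathbb E\log\int e^{U'_v}d\mu .$$

*Proof.* Take the processes independent and set $\varphi(t)=\mathbb E\log\int\exp(\sqrt t\,U'_v+\sqrt{1-t}\,U_v)\,d\mu$. Let $\mu_t$ be the probability measure whose $\mu$-density is proportional to the integrand. Gaussian integration by parts gives

$$
\varphi'(t)=\tfrac14\,\mathbb E\iint\big[\mathbb E(U'_v-U'_w)^2-\mathbb E(U_v-U_w)^2\big]\,d\mu_t(v)\,d\mu_t(w)\ge0 .\qquad∎
$$

## Appendix B. Proofs of Section 3

### B.1 Common Ingredients

Each proof uses two small absolute constants. We choose $\beta\le1/20$ first and $\delta\le1/40$ afterwards. In this appendix, $C$ never depends on either of them.

**The parametric case.** Miscalibration $r=1/(20\sqrt n)$ can be hidden with zero budget. Take the single constant predictor $(\frac34,\frac14,0,\dots,0)$ and labels in $\{1,2\}$, with $P^0(Y=1)=\frac34$ and $P^1(Y=1)=\frac34+r$. By Pinsker's inequality, the two samples are at total variation distance at most $\sqrt{8nr^2/3}<0.1$. A maximal coupling satisfies Definition 1.

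**The input.** Let $\chi(u)=\min\{1,(2-|u|)_+\}$. The input is $X=(i,z,u)$, where $i$ is uniform on $[N]$ and independent of $(z,u)$, and $u$ is uniform on $[-3,3]$. Given $u$, the variable $z$ equals each of $\pm1$ with probability $\chi(u)/2$ and equals $0$ otherwise.

**The calibration curve.** In both constructions, the confidence is $\hat p=p_0+st$ for a random variable $t\in[-3,3]$. This variable has density $q/6$, where $q\ge1/2$ is 2-Lipschitz. Put

$$G(t)=q(t)\,\mathbb E[\mathbb 1_{Y=\hat Y}-\hat p\mid t].$$

The function $G$ will be Lipschitz and vanish at $\pm3$, so $\|G\|_\infty\le3\,\mathrm{Lip}(G)$. Since the calibration curve is $\hat p+G(t)/q(t)$,

$$
\mathrm{TCE}=\frac16\int_{-3}^3|G(t)|\,dt,\qquad \mathrm{Lip}(\text{curve})\le1+\frac{26\,\mathrm{Lip}(G)}{s}. \tag{5}
$$

**The coupling.** The distributions $P_\sigma$ are indexed by $\sigma\in\{\pm1\}^N$, and the label law at $(i,z,u)$ depends on $\sigma$ only through $\sigma_i$. Draw $\sigma^0$ uniformly and $S\sim P_{\sigma^0}^n$. Then draw $\sigma^1$ independently from the conditional law of $\sigma^0$ given $S$. Set $P^a=P_{\sigma^a}$ and $S^0=S^1=S$.

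The pairs $(\sigma^0,S)$ and $(\sigma^1,S)$ have the same law. Let $I$ be the set of indices that occur in $S$, so that $|I|\le n$. Given $(S,\sigma^0)$, the signs $\sigma^1_i$ with $i\notin I$ are independent and uniform. The posterior will be a function of $\sigma^0$.

### B.2 Proof of Theorem 1

#### Parameters

Set

$$
k=\lfloor\kappa\rfloor,\qquad m=\Big\lfloor\min\big\{J,\ 1+L\sqrt{Dn/\kappa},\ n/\kappa\big\}\Big\rfloor,\qquad\omega=\lceil\sqrt m\rceil .
$$

Then $m\ge1$ and $\sqrt{mk/n}\asymp R$. If $mk<\delta^{-2}$, the parametric case proves the theorem. We therefore assume $mk\ge\delta^{-2}$.

Let $M$ be the least odd integer with $M\ge n/(\delta^2k)$, and put $N=kM$. Split $[N]$ into $k$ blocks of size $M$, and let $b(i)$ be the block of $i$. Let $\gamma$ be the expected absolute value of the average of $M$ independent uniform signs. The second and fourth moments give $(3M)^{-1/2}\le\gamma\le M^{-1/2}$, and in particular $\gamma\le\delta\sqrt{\kappa/n}$. With $s=m\gamma/L$, it follows that

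$$
\gamma\sqrt m\le\delta,\qquad s\le2\delta,\qquad s\le2\delta\sqrt D\ \text{ if } m\ge2. \tag{6}
$$

#### Model and distributions

Let $W$ be an $m\times N$ array of independent uniform signs, independent of the coupling. We fix its value at the end. For $j\in[m]$ and $\zeta\in\{\pm1\}^k$, define $v^{j,\zeta}\in\mathbb R^N$ by $v^{j,\zeta}_i=\delta\,\zeta_{b(i)}W_{ji}$. The prior is the law of $v^{j,\zeta}$ for uniform $(j,\zeta)$, and $\mathcal V$ is the convex hull of these vectors. For $v\in\mathcal V$, put

$$
\eta_v(X)=(\hat p,1-\hat p,0,\dots,0),\qquad \hat p=\tfrac34+st,\qquad t=u+zv_i .
$$

Since $z\ne0$ forces $|u|\le2$, we have $|t|\le3$ and $\hat p\in[0.6,0.9]$. The model is separated, and it always predicts class 1.

Fix a smooth function $\psi$ supported in $[0,1]$ that increases from 0 to 1 and then decreases to 0. Let $\Psi(u)=\sum_{l=-\omega}^{\omega-1}\psi(\omega u-l)$. This function is supported in $[-1,1]$ and satisfies

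$$
\|\Psi\|_\infty=1,\qquad\|\Psi'\|_\infty\le C\omega,\qquad\|\Psi''\|_\infty\le C\omega^2,\qquad\int|\Psi'|=4\omega .
$$

The labels lie in $\{1,2\}$, with

$$
P_\sigma(Y=1\mid X)=\tfrac34+su+\beta z\sigma_i\Psi(u)+\beta\delta\gamma\,\Psi'(u).
$$

By Eq. (6), this is a probability when $\delta$ is small. It does not depend on $W$.

Write $\langle\cdot\rangle$ for the uniform average over $i\in[N]$ and $z=\pm1$. Then $q(t)=1-\chi(t)+\langle\chi(t-zv_i)\rangle\ge1-\delta$. Points with $z=0$ have $|u|>1$ and are exactly calibrated, and $\chi=1$ on the support of $\Psi$. Therefore

$$
G(t)=\beta\langle z\sigma_i\Psi(t-zv_i)\rangle+\beta\delta\gamma\langle\Psi'(t-zv_i)\rangle-s\langle zv_i\,\chi(t-zv_i)\rangle. \tag{7}
$$

#### Step 1: Assumption 1 holds on all of $\mathcal V$

Define

$$
Q(\sigma)=\sup_{|t|\le3,\ v\in\mathcal V}\Big|\frac1N\sum_i\sigma_i\Psi'(t+v_i)\Big| .
$$

We claim that $\mathbb EQ(\sigma)\le Cm\gamma$ for uniform $\sigma$ and every $W$. By the triangle inequality, it suffices to prove this for the average over one block.

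On a block, $t+v_i=y^\top w_i$, where $w_i=(1,W_{1i},\dots,W_{mi})$ and $\|y\|_1\le4$. Round each coordinate of $y$ toward zero to a multiple of $1/m$. This gives $y=y^0+y^1$ with $\|y^1\|_\infty\le1/m$, and the number of possible $y^0$ is at most $2^{m+1}\binom{5m+1}{m+1}\le2^{6m+2}$. For each $y^0$ and each choice of sign, contraction gives

$$
\mathbb E\sup_{\|y^1\|_\infty\le1/m}\pm\frac1M\sum_i\sigma_i\Psi'\big((y^0+y^1)^\top w_i\big)
\le\frac{C\omega^2}{m}\,\mathbb E\Big\|\frac1M\sum_i\sigma_iw_i\Big\|_1\le Cm\gamma .
$$

Changing one $\sigma_i$ changes this supremum by at most $C\omega/M$. Maximizing over $y^0$ and the sign therefore adds at most $C\omega\sqrt{m/M}\le Cm\gamma$. This proves the claim.

By Markov's inequality, $Q(\sigma)\le Cm\gamma=CsL$ with probability at least $0.99$. Since $\mathcal V=-\mathcal V$, Eq. (7) gives

$$\mathrm{Lip}(G)\le\beta Q(\sigma)+C\beta\delta\gamma\omega^2+s\delta$$

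for every $v\in\mathcal V$. On this event, Eq. (5) bounds the Lipschitz constant of every calibration curve by $1+C\beta L+C\delta$. Fix $\beta$ with $C\beta\le1/4$ and require $C\delta\le1/2$. The bound is then at most $L$, because $L\ge2$. Hence $P^0$ and $P^1$ both satisfy Assumption 1 with probability at least $0.98$.

#### Step 2: The posterior

Let $\zeta^j_b=\operatorname{sign}\sum_{i\in b}\sigma^0_iW_{ji}$, and let $\rho$ be the law of $v^{j,\zeta^j}$ for uniform $j\in[m]$. Then $\mathrm{KL}(\rho\|\pi)\le k\log2\le\kappa$. If $m=1$, the diversity is zero. Otherwise it is at most $2s^2\delta^2\le D$ by Eq. (6). Thus $\rho$ is within budget.

The average of $J$ draws is

$$
\bar v_i=\delta\sum_{j=1}^m\nu_j\,\zeta^j_{b(i)}W_{ji},
$$

where $\nu$ is the frequency vector of $J$ uniform draws from $[m]$. It is independent of $(W,\sigma^0,\sigma^1,S)$. For $J=\infty$, take $\nu_j=1/m$. Since $J\ge m$, we have $\|\nu\|_2^2\ge1/m$ and $\mathbb E\|\nu\|_2^2\le2/m$.

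Fix $i$ and condition on $\sigma^0$. The signs $\sigma_i^0\zeta^j_{b(i)}W_{ji}$, $j\in[m]$, are independent. Each has mean $\gamma$ by exchangeability within the block. Using $\gamma^2\le1/m\le\|\nu\|_2^2$, we obtain

$$
\mathbb E[\bar v_i^4\mid\nu]\le C\delta^4\|\nu\|_2^4,\qquad\mathbb E\bar v_i^2\le C\delta^2/m. \tag{8}
$$

#### Step 3: Linearization

For $a\in\{0,1\}$, let $\theta_a=N^{-1}\sum_i\sigma_i^a\bar v_i$. Evaluating Eq. (7) at $(\sigma^a,\bar v)$ gives

$$G(t)=\beta(\delta\gamma-\theta_a)\Psi'(t)+E_1(t)+E_2(t)+E_3(t),$$

where

$$
\begin{aligned}
E_1(t)&=\frac\beta N\sum_i\sigma_i^a\,\xi_t(\bar v_i),\qquad \xi_t(x)=\tfrac12\big(\Psi(t-x)-\Psi(t+x)\big)+x\Psi'(t),\\
E_2(t)&=\beta\delta\gamma\big(\langle\Psi'(t-z\bar v_i)\rangle-\Psi'(t)\big),\\
E_3(t)&=-s\langle z\bar v_i\,\chi(t-z\bar v_i)\rangle .
\end{aligned}
$$

Taylor's theorem gives $|\xi_t(x)|\le C\omega^2x^2$. Given $(W,\nu)$, the vector $\bar v$ belongs to a list of $2^{mk}$ vectors indexed by the signs $\zeta^j_b$. The vector $\sigma^a$ is uniform and independent of this list. Applying Lemma 2 conditionally on $\nu$, and then Eq. (8), yields

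$$
\mathbb E|E_1(t)|\le C\sqrt{mk/N}\;\omega^2\delta^2\,\mathbb E\|\nu\|_2^2\le C\delta^2\gamma\omega .
$$

Next, $|E_2(t)|\le C\delta\gamma\omega^2N^{-1}\sum_i|\bar v_i|$, so Eq. (8) gives $\mathbb E|E_2(t)|\le C\delta^2\gamma\omega$. Finally, pairing $z=1$ with $z=-1$ gives $|E_3(t)|\le sN^{-1}\sum_i\bar v_i^2$, so $\mathbb E|E_3(t)|\le C\delta^2\gamma$. Integrating over $t$ in Eq. (5), we conclude that

$$
\mathbb E\,\Big|\mathrm{TCE}_{P^a}(\eta_{\bar v})-\tfrac23\beta\omega\,|\delta\gamma-\theta_a|\Big|\le C\delta^2\gamma\omega. \tag{9}
$$

#### Step 4: The two correlations

For $a=0$,

$$
\theta_0=\frac\delta k\sum_{j,b}\nu_j\Big|\frac1M\sum_{i\in b}\sigma^0_iW_{ji}\Big| .
$$

The $mk$ absolute values are independent, with mean $\gamma$ and variance at most $1/M$. Since $mk\ge\delta^{-2}$,

$$\mathbb E|\theta_0-\delta\gamma|\le\delta\sqrt{2/(mkM)}\le C\delta^2\gamma .$$

For $a=1$, we treat seen and unseen indices separately. The array $W$ is independent of $(\sigma^1,I)$, so

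$$
\mathbb E\Big|\frac1N\sum_{i\in I}\sigma_i^1\bar v_i\Big|
\le\frac\delta N\,\mathbb E\sum_{j,b}\nu_j\Big|\sum_{i\in I\cap b}\sigma_i^1W_{ji}\Big|
\le\frac\delta N\,\mathbb E\sum_b\sqrt{|I\cap b|}
\le\frac{\delta\sqrt{kn}}N\le C\delta^2\gamma .
$$

The last step uses $N\ge n/\delta^2$ and $k/N=1/M$. Given $(S,\bar v)$, the unseen signs are independent and uniform. By Eq. (8), their contribution has expected absolute value at most $C\delta/\sqrt{mN}\le C\delta^2\gamma$. Hence $\mathbb E|\theta_1|\le C\delta^2\gamma$.

#### Conclusion

Let $r_0=\frac23\beta\delta\gamma\omega$. Combining Step 4 with Eq. (9), and applying Jensen's inequality to the expectation over $\nu$, gives

$$
\mathbb E\,T_{P^0}(\rho)+\mathbb E\,|T_{P^1}(\rho)-r_0|\le C(\delta/\beta)\,r_0 .
$$

For small enough $\delta$, Markov's inequality gives $T_{P^0}(\rho)\le r_0/20$ and $T_{P^1}(\rho)\ge r_0/2$ with probability at least $0.95$. Together with Step 1, the event in Definition 1 has probability at least $0.93$ for $r=r_0/2$.

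Some fixed value of $W$ attains at least this probability, and fixing it does not change the law of the coupling. Since $M\le3n/(\delta^2k)$, we have $r\ge c\beta\delta^2\sqrt{mk/n}$, which is at least a constant multiple of $R$.

In this model, $\mathrm{CE}_1=\mathrm{TCE}$ and $\mathrm{CE}_d=2\,\mathrm{TCE}$ for $d\ge2$, with the same Lipschitz constants. This proves the last assertion. ∎

### B.3 Proof of Theorem 2

#### Parameters

Let $N=\lceil n/\delta^2\rceil$ and $\gamma=\sqrt{\kappa/N}$. Let $\Sigma$ be a sum of $J$ independent signs with mean $\gamma$, and put $\mu=\mathbb E\operatorname{sgn}\Sigma$, where $\operatorname{sgn}0=0$. For $J=\infty$, put $\mu=1$.

We first check that $\mu\ge\frac1{16}\min\{1,\gamma\sqrt J\}$. For finite $J$, the number $\mu$ is the total variation distance between the laws of $\Sigma$ and $-\Sigma$. With $x=J^{-1/2}$, it follows that

$$\mu\ge\mathbb E\sin(x\Sigma)=\operatorname{Im}\big[(\cos x+\mathrm i\gamma\sin x)^J\big] .$$

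The power has modulus at least $\cos^Jx\ge1/2$ and argument $J\arctan(\gamma\tan x)$. If $\gamma\sqrt J\le1/2$, this argument lies in $[\gamma\sqrt J/2,1]$, so $\mu\ge\gamma\sqrt J/8$. Monotonicity of $\mu$ in $\gamma$ covers the remaining case.

If $\mu\sqrt N<1/\delta$, then $\mu<1/\sqrt n$, and the parametric case proves the theorem. We therefore assume $N^{-1/2}\le\delta\mu$.

#### Model and distributions

Let $\iota=\min\{\delta\mu,\sqrt D\}$, $s=1/100$ and $f(u)=\frac25+su$. For $v\in[-1,1]^N$, define

$$
\eta_v(X)=\big(f(u)+s\iota zv_i,\ \ f(u)-s\iota zv_i,\ \ 1-2f(u),\ 0,\dots,0\big).
$$

The predicted class is always 1 or 2. Under $P_\sigma$, the first three labels have conditional probabilities

$$
f(u)+\beta(z\sigma_i-|z|\mu),\qquad f(u)-\beta(z\sigma_i+|z|\mu),\qquad1-2f(u)+2\beta|z|\mu .
$$

The confidence is $\frac25+st$ with $t=u+\iota|zv_i|$. Points with $z=0$ are exactly calibrated. Given $i$, $u$ and $z\ne0$, the prediction is correct with probability $f(u)+\beta(\sigma_i\operatorname{sgn}v_i-\mu)$. When $v_i=0$, this follows by averaging over $z=\pm1$. Thus $q(t)=1-\chi(t)+N^{-1}\sum_i\chi(t-\iota|v_i|)$, and

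$$
G(t)=\frac1N\sum_i\chi(t-\iota|v_i|)\big[\beta(\sigma_i\operatorname{sgn}v_i-\mu)-s\iota|v_i|\big].
$$

We have $\mathrm{Lip}(G)\le2\beta+\iota$. For small $\beta$ and $\delta$, Eq. (5) shows that the calibration curve is 2-Lipschitz for all $v$ and $\sigma$. Since $\int\chi=3$,

$$
\Big|\mathrm{TCE}_{P_\sigma}(\eta_v)-\frac\beta2\Big|\frac1N\sum_i\sigma_i\operatorname{sgn}v_i-\mu\Big|\Big|\le C\iota. \tag{10}
$$

#### The posterior

Let $\pi$ be uniform on $\{\pm1\}^N$, and let $\rho$ be the product measure on this set with mean $\gamma\sigma^0$. Then $\mathrm{KL}(\rho\|\pi)\le N\gamma^2=\kappa$ and $D(\rho)\le2s^2\iota^2\le D$.

Given the coupling, the variables $\operatorname{sgn}\bar v_i$ are independent with means $\mu\sigma_i^0$. Put $\theta_a=N^{-1}\sum_i\sigma_i^a\operatorname{sgn}\bar v_i$. Separating seen and unseen indices gives $\mathbb E|\sum_i\sigma_i^0\sigma_i^1|\le n+\sqrt N$. Therefore

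$$
\mathbb E|\theta_0-\mu|\le N^{-1/2}\le\delta\mu,\qquad
\mathbb E|\theta_1|\le N^{-1/2}+\mu\Big(\frac nN+N^{-1/2}\Big)\le3\delta\mu .
$$

With $r_0=\beta\mu/2$, Eq. (10) yields $\mathbb E\,T_{P^0}(\rho)+\mathbb E|T_{P^1}(\rho)-r_0|\le C(\delta/\beta)r_0$. As in Appendix B.2, a small $\delta$ gives Definition 1 with $r=r_0/2$. The lower bound on $\mu$ completes the proof. ∎

## Appendix C. Proofs of Section 4

### C.1 Proof of Theorem 3

#### The exponential moment

First let $J$ be finite. Put $\theta=J/m\ge1$ and $a=2\lambda^2\Lambda^2/(nm)$, and write $\|\cdot\|_\theta$ for the norm of $L^\theta(\pi^J)$. For $\mathbf v=(v_1,\dots,v_J)$, let $\bar h_{\mathbf v}=J^{-1}\sum_jh_{v_j}$. For a fixed parameter $v_0$ and $\ell\in\mathcal G$, define

$$
A_{v_0,\ell}(\mathbf v)=\lambda(P-P_n)\ell(X,Y,\bar h_{\mathbf v}(X))-\frac aJ\sum_{j=1}^J(P+P_n)\|h_{v_j}-h_{v_0}\|_2^2 .
$$

The value $-\infty$ is allowed. We claim that

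$$
\mathbb E_S\big\|e^{A_{v_0,\ell}}\big\|_\theta\le e^{4\lambda^2/n}. \tag{11}
$$

Jensen's and Minkowski's inequalities give $\|e^{\mathbb EA}\|_\theta\le\mathbb E\|e^A\|_\theta$ for a random function $A$. We first use this to replace $P$ by the empirical measure of an independent sample $S'$ of size $n$.

Let $\Delta_i(\mathbf v)\in[-2,2]$ be the loss at the $i$th point of $S'$ minus the loss at the $i$th point of $S$. Let $H_v$ be the concatenation of $h_v(x)-h_{v_0}(x)$ over the $2n$ inputs. The exponent becomes

$$
\frac\lambda n\sum_i\Delta_i(\mathbf v)-O_{\mathbf v},\qquad O_{\mathbf v}=\frac a{nJ}\sum_j\|H_{v_j}\|_2^2 .
$$

The offset $O_{\mathbf v}$ is unchanged when paired observations are swapped, so we may multiply the $\Delta_i$ by independent uniform signs. Let $g_i$ be independent centered Gaussians with $\mathbb E|g_i|=1$, whose variance is below 2. Since $\mathbb E[g_i\mid\operatorname{sign}g_i]=\operatorname{sign}g_i$, the same convexity inequality lets us replace the signs by the $g_i$.

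It now suffices to bound $\mathbb E_ge^{F(g)}$ for fixed $S,S'$, where

$$
F(g)=\log\big\|e^{U_{\mathbf v}-O_{\mathbf v}}\big\|_\theta,\qquad U_{\mathbf v}=\frac\lambda n\sum_ig_i\Delta_i(\mathbf v).
$$

The function $F$ is $(2\lambda/\sqrt n)$-Lipschitz, so $\log\mathbb Ee^F\le\mathbb EF+4\lambda^2/n$. It remains to show that $\mathbb EF\le0$.

Let $\bar H_{\mathbf v}=J^{-1}\sum_jH_{v_j}$, and let $U'_{\mathbf v}=(2\lambda\Lambda/n)\,\xi^\top\bar H_{\mathbf v}$ for a standard Gaussian vector $\xi$. The Lipschitz property of $\ell$ gives

$$
\mathbb E(U_{\mathbf v}-U_{\mathbf w})^2\le\frac{4\lambda^2\Lambda^2}{n^2}\|\bar H_{\mathbf v}-\bar H_{\mathbf w}\|_2^2=\mathbb E(U'_{\mathbf v}-U'_{\mathbf w})^2 .
$$

With $t=2\lambda\Lambda/(nm)$, our choice of $a$ gives

$$
\theta(U'_{\mathbf v}-O_{\mathbf v})=\sum_{j=1}^J\Big(t\,\xi^\top H_{v_j}-\frac{t^2}2\|H_{v_j}\|_2^2\Big).
$$

Apply Lemma 3 to $\theta U$ and $\theta U'$ with the measure $e^{-\theta O_{\mathbf v}}d\pi^J$. The integral for $U'$ factorizes over $j$, so

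$$
\theta\,\mathbb EF\le J\,\mathbb E_\xi\log\int\exp\Big(t\,\xi^\top H_v-\frac{t^2}2\|H_v\|_2^2\Big)d\pi(v)\le0,
$$

where the last step is Jensen's inequality. If $H_v$ is unbounded, first restrict each factor $\pi$ to $\{\|H_v\|_2\le b\}$ without renormalizing. The same bound holds, and monotone convergence as $b\to\infty$ removes the restriction. This proves Eq. (11).

#### Change of measure

Define

$$
\Xi_J(S)=\frac{e^{-4\lambda^2/n}}{|\mathcal G|}\int\big\|e^{\max_\ell A_{v_0,\ell}}\big\|_\theta\,d\pi(v_0).
$$

The triangle inequality and Eq. (11) give $\mathbb E\,\Xi_J\le1$.

Change measure from $\pi^J$ to $\rho^J$ for the function $\theta\max_\ell A_{v_0,\ell}$. After division by $\theta$, this costs $m\,\mathrm{KL}(\rho\|\pi)$. Then change measure from $\pi$ to $\rho$ for $v_0$, which costs one more $\mathrm{KL}(\rho\|\pi)$. When $v_0,\dots,v_J$ are independent draws from $\rho$, the subtracted term in $A_{v_0,\ell}$ has mean $4aD(\rho)$. Hence, for every $S$ and $\rho$,

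$$
\lambda\,\mathrm{gen}(\rho)\le(m+1)\mathrm{KL}(\rho\|\pi)+4aD(\rho)+\frac{4\lambda^2}n+\log|\mathcal G|+\log\Xi_J(S). \tag{12}
$$

Markov's inequality for $\Xi_J$ proves Eq. (3) for finite $J$.

The values of $\mathrm{gen}(\rho)$ at $J$ and at $\infty$ differ by at most $2\Lambda\sqrt{D(\rho)/J}$. Taking the lower limit in Eq. (12) gives the same inequality for $J=\infty$ with $\Xi_\infty=\liminf_J\Xi_J$. Fatou's lemma gives $\mathbb E\,\Xi_\infty\le1$, so Eq. (3) follows in this case too.

#### Proof of Eq. (4)

If $J>1+\Lambda^2D$, take $m=1+\Lambda^2D$. Eq. (3) is then at most

$$\frac{2m\kappa+\log(|\mathcal G|/\varepsilon)}{\lambda}+\frac{12\lambda}{n},$$

and optimizing $\lambda$ gives Eq. (4).

Otherwise, bounded differences gives $\mathbb E_S\exp(\lambda\max_\ell(P-P_n)\ell)\le|\mathcal G|e^{\lambda^2/(2n)}$ for each $\mathbf v$. Markov's inequality and a change of measure from $\pi^J$ to $\rho^J$ yield

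$$\mathrm{gen}(\rho)\le\frac{J\kappa+\log(|\mathcal G|/\varepsilon)}{\lambda}+\frac{\lambda}{2n}.$$

Optimizing $\lambda$ again gives Eq. (4). ∎

### C.2 Proof of Theorem 4

**Binning bias.** Let $g$ be the calibration curve minus the identity, which is $(1+L)$-Lipschitz. Let $\mathrm{SECE}(\eta,P)$ denote the soft-binned error with $P$ in place of $P_n$. For a tent of positive mass, let $\bar g_b$ be the mean of $g(\hat p)$ with weight $\tau_b(\hat p)$. Each tent has support of length at most $2/B$, so

$$
0\le\mathrm{TCE}(\eta)-\mathrm{SECE}(\eta,P)\le\sum_b\mathbb E\,\tau_b(\hat p)\,|g(\hat p)-\bar g_b|\le\frac{2(1+L)}B .
$$

For $\mathrm{CE}_d$, the supports have $\ell_1$ diameter at most $2d/B$, and the same argument gives $2d(1+L)/B$.

**Statistical bias for the TCE.** For $\mathbf s\in\{\pm1\}^{B+1}$, the function $\phi_{\mathbf s}=\sum_bs_b\tau_b$ is bounded by 1 and is $2B$-Lipschitz. The triangle inequality gives

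$$
|\mathrm{SECE}(\eta,P)-\mathrm{SECE}(\eta,S)|\le\max_{\mathbf s}(P-P_n)\big[\phi_{\mathbf s}(\hat p)(\mathbb 1_{Y=\hat Y}-\hat p)\big].
$$

To remove the discontinuity, define

$$
\alpha(y,p)=\min\Big\{1,B\big(p_y-\max_{l\ne y}p_l\big)_+\Big\},\qquad\upsilon(p)=\min\{1,(2-B\,\mathrm{gap}(p))_+\}.
$$

Then $|\mathbb 1_{Y=\hat Y}-\alpha|\le\upsilon\le\mathbb 1_{\mathrm{gap}<2/B}$. The preceding maximum is therefore at most

$$
\max_{\mathbf s}(P-P_n)\big[\phi_{\mathbf s}(\hat p)(\alpha-\hat p)+\upsilon\big]+2\,\mathrm{Tie}(\eta,S).
$$

The $2^{B+1}$ functions in brackets are bounded by 2. They are $CB$-Lipschitz in $p$, and hence in $h$. Eq. (4), applied to half of each function, proves the first bound.

**Statistical bias for $\mathrm{CE}_d$.** Use the functions $\sum_{\mathbf b}\sum_{l\le d}s_{\mathbf b,l}\,\tau_{\mathbf b}(p)(\mathbf e_y-p)_l$ with signs $s_{\mathbf b,l}$. There are $2^{d(B+1)^d}$ of them, each bounded by 2 and $C_dB$-Lipschitz. The triangle inequality and Eq. (4) prove the second bound. ∎

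### C.3 Proof of Corollary 1

The TCE and its estimator both lie in $[0,1]$, so we may assume $r<1$. Then $10\le B\le11L/r$, and the tie term vanishes for a separated model. Moreover, $L/B\le r/10$ and $\sqrt{B/n}\le\sqrt{11L/(rn)}\le Cr$.

If $R=\sqrt{J\kappa/n}$, then $\sqrt{J_B\kappa/n}\le R$. Otherwise, $R=\sqrt{\kappa/n}+(L^2D\kappa/n)^{1/4}$, and

$$
\sqrt{\frac{J_B\kappa}n}\le\sqrt{\frac\kappa n}+\frac{11}r\Big(\frac{L^2D\kappa}n\Big)^{1/2}\le Cr .
$$

Theorem 4 now gives the upper bound, and Theorem 1 with Lemma 1 gives the lower bound.

When probabilities are averaged, the budget $D=1$ imposes no restriction. For $J=\infty$ and $D=1$, we have $R\asymp\min\{1,(L^2\kappa/n)^{1/4}\}$. Since $(L/n)^{1/3}\le(L^2\kappa/n)^{1/4}$ and the error never exceeds one, the last assertion follows. ∎
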